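# WHEN MUST EVERY TEAM BE EVALUATED IN FULL? MINIMAX BOUNDARIES FOR ADAPTIVE CATALOGUE EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model of dimension $d$ describes the values of $M$ teams up to error $\eta$. All values are required to precision $\epsilon$, with failure probability $\delta$. Under a fixed Hoeffding certificate, direct evaluation is known to be optimal exactly when $\eta/\epsilon$ reaches a geometric threshold $\omega_*\le 1/2$. We determine the first-order minimax boundary among all procedures, allowing adaptive sampling, sequential stopping, and nonlinear inference. For a fixed catalogue and $\delta\to0$, it is still $\omega_*$. For catalogues much larger than their model, it moves to $\eta/\epsilon=1$, whatever the geometry. Below this second boundary, $O(M\log(d/\delta))$ observations suffice. We give an explicit leading constant and show that random catalogues with an additive model attain it. For pairwise models on $h$ roles and $1/2\le\eta/\epsilon<1$, the procedure beats every fixed allocation by a factor of order $h/\log h$.

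## 1 INTRODUCTION

Twenty binary roles generate over a million teams, although a pairwise model of their values has at most 211 parameters. Anonymous (2027), called the source paper below, asked how much model error makes such structure useless for simultaneous evaluation. Its Theorem 1 gives a threshold $\omega_*$ for $\omega=\eta/\epsilon$. That theorem compares fixed linear estimators, certified by Hoeffding's inequality and a union bound over teams. It leaves open whether the threshold belongs to the problem or to the certificate. The answer depends on catalogue size.

First, we remove the restriction on procedures. For a fixed catalogue, $\omega_*$ is the true minimax boundary as $\delta\to0$, including at equality.

Second, we show that large catalogues have a different sharp boundary, $\omega=1$. Between the two boundaries every team must be sampled, but the $\log M$ cost of the union bound can be replaced by $\log d$.

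Third, we determine the size of this saving in the worst case over models. An explicit procedure and a lower bound have the same leading constant for every $0<\omega<1$. No result requires $\epsilon$ to tend to zero.

## 2 Evaluation Target and Minimax Cost

The catalogue has $M\ge2$ teams, which are both sources and targets. Team $x$ yields independent observations from an unknown law on $[0,1]$ with mean $V_x$. A known subspace $\mathcal Q\subseteq\mathbb R^M$ of dimension $d$ contains the constants, and

$$V\in\mathcal V_\eta=(\mathcal Q+[-\eta,\eta]^M)\cap[0,1]^M.$$

Let $0<\epsilon,\delta<1/2$. A procedure may randomize and choose each observation from the past. It is *valid* if, for all laws with $V\in\mathcal V_\eta$, it stops almost surely and reports $\widehat V$ with $\mathbb P(\|\widehat V-V\|_\infty\le\epsilon)\ge1-\delta$.

With $N_x$ observations of team $x$, opening prices $\kappa_x\ge0$, and observation prices $c_x>0$, the cost is $\sum_x(\kappa_x\mathbf 1\{N_x>0\}+c_xN_x)$. Let $C^*$ be the infimum over valid procedures of the worst-case expected cost. Define $N^*$ in the same way for $\sum_xN_x$.

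Write $\mathrm{kl}$ for Bernoulli relative entropy, and set

$$\phi(t)=\mathrm{kl}(\tfrac12,\tfrac12+t)=-\tfrac12\log(1-4t^2),\qquad \phi_\epsilon=\phi(\epsilon),\qquad a=\log\frac d\delta,\qquad b=\log\frac M\delta.$$

*Direct evaluation* samples each team $\lceil\log(2M/\delta)/\phi_\epsilon\rceil$ times and reports the midpoint of $\{v:\mathrm{kl}(\overline Y,v)\le\phi_\epsilon\}$. It is valid (Appendix A), and its cost is denoted $C_{\rm dir}$. Since $\phi_\epsilon>2\epsilon^2$, it never exceeds the source paper's direct count.

For feature rows $X_s$ of $\mathcal Q$, the source paper's threshold is

$$\Lambda_x=\min\Big\{\|v\|_1:\sum_{s\ne x}v_sX_s=X_x\Big\},\qquad \omega_*=\max_x\frac1{1+\Lambda_x}\le\frac12,$$

with $\Lambda_x=\infty$ when no representation exists.

Throughout, $\epsilon$ and $\eta$ are fixed, while $M$, $\mathcal Q$, and $\delta$ may vary. Unless the catalogue is declared fixed, asymptotic notation is uniform over catalogues and models.

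## 3 When Is Direct Evaluation Unbeatable?

### 3.1 Two sharp boundaries

**Theorem 1** (Direct-optimality boundaries for all procedures). *Let $\delta\to0$, arbitrarily slowly. Suppose observation prices stay in a compact subset of $(0,\infty)$ and $\max_x\kappa_x=O(b)$.*

*(a) If the catalogue and model are fixed, then $C^*/C_{\rm dir}\to1$ if and only if $\omega\ge\omega_*$.*

*(b) If $\limsup a/b<1$, then $C^*/C_{\rm dir}\to1$ if and only if $\omega\ge1$.*

*Below the respective boundary, $\limsup C^*/C_{\rm dir}<1$.*

The price condition allows an opening to cost any fixed multiple of a team's direct sampling cost. Part (b) covers every pairwise model on $\{-1,+1\}^h$ with $h\to\infty$ and $\log(1/\delta)=O(h)$. Appendix E derives the theorem from the count bounds below.

### 3.2 Information limits

Define a set of perturbations and its covering value by

$$\mathcal H=\{f\in\mathcal Q+[-\eta,\eta]^M:\|f\|_\infty=\epsilon\},\qquad 
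\Psi=\min_{w\ge0}\Big\{\sum_sw_s:\ \sum_sw_s\phi(f_s)\ge1\ \ \forall f\in\mathcal H\Big\}.\tag{1}$$

Let $\mathbb P_0$ be the law under which all observations are fair coins. Put $\lambda=\log(1/(2\delta))$ and $\lambda_-=\lambda-\sqrt{2\lambda/(1-4\epsilon^2)}$.

**Theorem 2** (Certificate-free counts). *For every model and allowance,*

$$\Psi\lambda_-\le N^*\le\Psi\log(2M/\delta)+M.\tag{2}$$

*Moreover $\Psi\le M/\phi_\epsilon$, with equality exactly when $\omega\ge\omega_*$. In that case every valid procedure satisfies*

$$\mathbb E_0N_x\ge\lambda_-/\phi_\epsilon,\qquad \mathbb P_0(N_x=0)\le2\delta\qquad\text{for every }x.\tag{3}$$

The second inequality in (3) extends the source paper's omission obstruction (its Proposition 3) to equality and to omissions chosen from the data. The bounds in (2) agree to first order when $\log M=o(\log(1/\delta))$. Otherwise the question is whether the $\log M$ term is necessary.

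**Theorem 3** (Necessity of the full union bound). *If $\omega\ge1$ and $b\to\infty$, then $N^*\ge(1-2\delta-o(1))Mb/\phi_\epsilon$.*

Appendices B and C prove these results.

## 4 Below the Second Boundary: How Much Can Be Saved?

For $\eta<\epsilon$, define

$$G_\eta(a,b)=\max\left\{\frac a{\phi_\epsilon},\ \sup_{\substack{0<l<1-2\epsilon\\ l\le y\le l+2\eta}}\min\left(\frac a{\mathrm{kl}(y,l+2\epsilon)},\frac b{\mathrm{kl}(y,l)}\right)\right\},\tag{4}$$

where $b/0=\infty$. To interpret this, consider a team of value $y$. Its interval cannot extend beyond both $l$ and $l+2\epsilon$. Many teams could lie at $l$ through their residuals alone, so excluding $l$ takes evidence $b$. A team at $l+2\epsilon$ would force a change in the fitted model, so excluding that value takes only evidence $a$.

**Theorem 4** (Dimension replaces catalogue size). *If $\omega<1$, then $N^*=O(M\log(d/\delta))$. As $a\to\infty$,*

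$$N^*\le(1+o(1))\,M\,G_\eta(a,b).\tag{5}$$

*For $a\le b$,*

$$\frac a{\phi_\epsilon}\le G_\eta(a,b)\le\min\left\{\frac{a+b}{2\phi_\epsilon},\ \frac a{\min\{\phi_\epsilon,8(\epsilon-\eta)^2\}}\right\}.\tag{6}$$

Thus $G_\eta=a/\phi_\epsilon$ for $\omega\le\omega_\epsilon:=1-\sqrt{\phi_\epsilon/(8\epsilon^2)}=\frac12-O(\epsilon^2)$. If $\omega_*\le\omega\le\omega_\epsilon$, $\delta\to0$, and $\log d=o(\log(1/\delta))$, Theorems 2 and 4 give $N^*\sim M\log(1/\delta)/\phi_\epsilon$, however large $M$ is. The whole curve (4) is also attained.

**Theorem 5** (Exact count for random catalogues). *Let $0<\omega<1$. Draw $M$ teams independently and uniformly from $\{-1,+1\}^h$, and use the additive model $\operatorname{span}\{1,z_1,\dots,z_h\}$. Suppose $\delta\to0$, $h\le M$, $h/\log M\to\infty$, and $\log\log M=o(\log(h/\delta))$. Then*

$$\frac{N^*}{M\,G_\eta(\log(h/\delta),b)}\longrightarrow1\quad\text{in probability over the catalogue.}$$

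For orientation, let $\sigma=\lim\log(h/\delta)/b$. As $\epsilon\downarrow0$ with $\omega$ fixed, the limiting ratio of $N^*$ to the direct count tends to

$$\begin{cases}\sigma,&0<\omega\le1/2,\\[2pt] \min\Big\{\dfrac{\sigma}{4(1-\omega)^2},\dfrac{(1+\sqrt\sigma)^2}4\Big\},&1/2<\omega<1,\\[6pt] 1,&\omega\ge1.\end{cases}$$

Pinsker's inequality in (4) gives the upper estimate, and $l=\frac12-\epsilon$ gives the lower one. The ratio jumps at $\omega=1$ whenever $\sigma<1$. Taking $h=\lfloor M/\log M\rfloor$ in Theorem 5 shows that the hypothesis of Theorem 1(b) cannot be dropped.

**Proposition 6** (Fixed allocations pay $\log M$). *If $\omega\ge1/2$, $\delta\le1/4$, and $M\to\infty$, every valid procedure with deterministic counts uses at least $(\frac14-o(1))M\log M/\phi_\epsilon$ observations.*

**Corollary 7** (Pairwise models). *Fix $\delta\le1/4$ and take any pairwise models on $\{-1,+1\}^h$. As $h\to\infty$, $N^*=O(2^h\log h)$ for $\omega<1$, and $N^*=\Theta(2^hh)$ for $\omega\ge1$. Deterministic allocations need $\Theta(2^hh)$ observations for every $\omega\ge1/2$.*

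This follows from Theorems 3 and 4 and Proposition 6, since $d\le1+h+\binom h2$.

## 5 Screened Catalogue Evaluation

The procedure behind Theorem 4 first predicts all but $O(d)$ values, in expectation, to accuracy nearly $\eta$. It does not know which predictions failed. Confirmation therefore protects values near a prediction at level about $\delta/M$, and all other values at level about $\delta/d$.

Choose $\gamma>0$ with $\eta'=\eta+5\gamma<\epsilon$. Choose features $\psi_x\in\mathbb R^d$ with $\|\psi_x\|_2\le1$ such that every $q\in\mathcal Q$ has the form $q_x=\langle\beta,\psi_x\rangle$ with $\|\beta\|_2^2\le d\|q\|_\infty^2$. These exist by Appendix A. Let $J\ge1$ be the least integer with $8^J\ge\log(2M)$, and put

$$t_j=8^j\lceil\gamma^{-2}\rceil,\quad K=\frac{6d}{\gamma^2},\quad a'=\log\frac{6K}\delta,\quad b'=\log\frac{6M}\delta,$$

$$n=\lfloor G_{\eta'}(a',b')\rfloor+1,\qquad n_+=n+\lceil b'/\phi_\epsilon\rceil.$$

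**Algorithm 1.**

1. **Screen.** Start from $\beta=0$ and visit each team once. At team $x$, record $p_x=\langle\beta,\psi_x\rangle$. For $j=1,\dots,J$, average $t_j$ fresh observations to obtain $Z_j$, and leave the team if
$$|Z_j-p_x|\le\eta+2\gamma+2^{-j}\gamma.$$
If this never happens, declare an *alarm* and add $\gamma\operatorname{sign}(Z_J-p_x)\psi_x$ to $\beta$.

2. **Confirm.** Let $B_x=[p_x-\eta',p_x+\eta']\cap[0,1]$. Sample team $x$ afresh until the first $t\in[n,n_+]$ at which its running mean $\overline Y_t$ lies in $B_x$. Then set
$$I_x=\{v\in[0,1]:n\,\mathrm{kl}(\overline Y_t,v)\le a'\}\cup\{v\in B_x:n\,\mathrm{kl}(\overline Y_t,v)\le b'\}.\tag{7}$$
If there is no such $t$, fall back to $I_x=\{v:\mathrm{kl}(\overline Y_{n_+},v)\le\phi_\epsilon\}$.

3. **Report** the midpoint of each $I_x$.

**Proposition 8** (Finite-sample guarantee). *Algorithm 1 is valid. Beyond $n$ observations per team, it uses $O(M+db)$ observations in expectation. The implied constant depends only on $\epsilon$ and $\gamma$.*

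Appendix D gives the proof.

## 6 Related Work

The problem, the threshold $\omega_*$, and its reconstruction geometry are due to the source paper.

For a fixed number of arms, Degenne & Koolen (2019) and Poiani et al. (2026) characterize instance-wise complexity as $\delta\to0$. The latter work includes regression of the means. Réda et al. (2021) show that the lower bound for misspecified top-$m$ identification becomes the unstructured one above an instance-dependent allowance. Theorem 2 belongs to this regime and is built from classical tools: the three-distribution argument of Hoeffding (1960) and the estimators of Juditsky & Nemirovski (2009). Our main contribution is the regime of growing $M$, which those asymptotics do not resolve.

Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to force order $M$ noiseless queries. Theorem 5 borrows that geometry, plants many exceptions at once, and identifies the noisy count with its constant.

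Adaptivity is known to remove union-bound logarithms in best-arm identification (Even-Dar et al., 2006; Assadi & Wang, 2020; Maiti et al., 2026). Our escalating test follows the challenge idea of Assadi & Wang. Zheng et al. (2017) combine noisy constraint checks with the ellipsoid method, retaining a logarithm of the number of constraints. Our update uses the perceptron argument of Novikoff (1962). Charging only the rounds that update a model resembles Hardt & Rothblum (2010), and unequal error budgets resemble weighted testing (Genovese et al., 2006). Proposition 6 uses the second-moment method for sparse mixtures (Ingster, 1997).

## 7 Discussion

Theorem 1 concerns first-order, worst-case expected cost. Low-variance instances can be cheaper on either side of a boundary. The screening constants are large, so we claim no saving on small catalogues. As in the source paper, the allowance must be supplied and valid.

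The bound (5) is sharp over models, but we do not determine $N^*$ for every individual large model. For example, take a pairwise model on the full cube, fixed $\delta$, and $\omega_*\le\omega<1$. Our bounds leave a gap between $\Omega(2^h)$ and $O(2^h\log h)$.

## 8 Conclusion

The threshold $\omega_*$ marks where every team needs the evidence of a separate test. The threshold $1$ marks where a large catalogue also needs the full multiplicity correction. Between them, an approximate model still reduces the cost of evaluation.

## A PRELIMINARIES

**Divergence bounds.** For $l,y,u\in[0,1]$,

$$\tfrac12\{\mathrm{kl}(y,l)+\mathrm{kl}(y,u)\}\ \ge\ -\log\big\{\sqrt{lu}+\sqrt{(1-l)(1-u)}\big\}\ \ge\ \phi\Big(\frac{u-l}2\Big).\tag{8}$$

The first step is Jensen's inequality. For the second, Cauchy–Schwarz bounds the square of the braces by $(l+1-u)(u+1-l)=1-(u-l)^2$. We also use Pinsker's inequality, $\mathrm{kl}(y,u)\ge2(y-u)^2$.

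**Concentration.** For IID observations in $[0,1]$ with mean $v$,

$$\mathbb P\{\exists t\ge n:\mathrm{kl}(\overline Y_t,v)>r\}\le2e^{-nr}.\tag{9}$$

At $t=n$ this is the Chernoff bound of Hoeffding (1963). The running means form a reverse martingale, so Doob's inequality applied to $e^{\theta n\overline Y_t}$ gives the same bound for all $t\ge n$ together.

By (8), a direct interval has length at most $2\epsilon$. By (9), it misses with probability at most $\delta/M$. Hence direct evaluation is valid.

**Features.** Kiefer & Wolfowitz (1960) give a probability $\pi$ on the catalogue and an $L^2(\pi)$-orthonormal basis $g_1,\dots,g_d$ of $\mathcal Q$ with $\sum_ig_i(x)^2\le d$ for all $x$. Take $\psi_x=(g_i(x))_i/\sqrt d$. The coefficient vector of $q$ then has squared norm $d\|q\|^2_{L^2(\pi)}\le d\|q\|_\infty^2$.

Below, $\mathbb P_v$ denotes Bernoulli observations with mean vector $v$. The next lemma handles equality at both boundaries.

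**Lemma 9** (Ties count as errors). *For a valid procedure and $v\in\mathcal V_\eta\cap(0,1)^M$, each of the events $\{\exists x:\widehat V_x\le v_x-\epsilon\}$ and $\{\exists x:\widehat V_x\ge v_x+\epsilon\}$ has $\mathbb P_v$-probability at most $\delta$.*

*Proof.* For small $\zeta>0$ we have $v+\zeta\mathbf 1\in\mathcal V_\eta$, and the first event is a failure for that mean. Intersect the event with stopping by time $t$. The probability of the intersection is continuous in the mean vector, so it is at most $\delta$ at $\zeta=0$. Let $t\to\infty$. The second event is symmetric. □

## B PROOF OF THEOREM 2

### B.1 Lower bound

Fix $f\in\mathcal H$. After a sign change, some $x$ has $f_x=\epsilon$. Let $\mathbb P_\pm$ have means $\frac12\mathbf 1\pm f$. If observation $Y_t$ comes from team $s_t$, the likelihood ratios at stopping are

$$\frac{d\mathbb P_\pm}{d\mathbb P_0}=e^{-A\pm W},\qquad A=\sum_sN_s\phi(f_s),\qquad W=\sum_t(2Y_t-1)\operatorname{artanh}(2f_{s_t}).$$

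Lemma 9 gives

$$2\delta\ge\mathbb P_+(\widehat V_x\le\tfrac12)+\mathbb P_-(\widehat V_x\ge\tfrac12)\ge\mathbb E_0e^{-A-|W|}.\tag{10}$$

We may assume $\mathbb E_0A<\infty$. Since $\operatorname{artanh}^2(2t)\le4t^2/(1-4t^2)$ and $\phi(t)\ge2t^2$, the stopped martingale $W$ satisfies $\mathbb E_0W^2\le C\,\mathbb E_0A$ with $C=2/(1-4\epsilon^2)$. Jensen's inequality in (10) yields $\mathbb E_0A+\sqrt{C\,\mathbb E_0A}\ge\lambda$. Therefore

$$\sum_s\mathbb E_0N_s\,\phi(f_s)\ge\lambda_-\qquad\text{for all }f\in\mathcal H.\tag{11}$$

When $\lambda_->0$, the vector $(\mathbb E_0N_s/\lambda_-)_s$ is feasible in (1). This proves the lower bound in (2).

### B.2 Upper bound

We use the following case of Juditsky & Nemirovski (2009, Lemma 3.1 and Proposition 3.1). Suppose independent Bernoulli observations have means in $(0,1)$ that are affine in a parameter $v$ from a compact convex set. Let $\mathrm{Aff}(v,v')$ be the Hellinger affinity of the joint laws, and let $\alpha<1/4$. For every radius exceeding

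$$\tfrac12\max\{v_x-v'_x:\mathrm{Aff}(v,v')\ge\alpha/2\},\tag{12}$$

some estimator of $v_x$ is within that radius with probability at least $1-\alpha$, for all $v$.

Let $w$ be feasible in (1), and take $n_s=\lfloor w_s\log(2M/\delta)\rfloor+1$ observations of team $s$. Then $\sum_sn_s\phi(f_s)>\log(2M/\delta)$ on the compact set $\mathcal H$. For small $\zeta>0$, the inequality survives replacing $f$ by $(1-2\zeta)f$. Replace each observation $Y$ by a Bernoulli draw with mean $\zeta+(1-2\zeta)Y$.

If $v,v'\in\mathcal V_\eta$ and $v_x-v_x'\ge2\epsilon$, then $f=\epsilon(v-v')/\|v-v'\|_\infty$ lies in $\mathcal H$. By (8),

$$-\log\mathrm{Aff}(v,v')\ge\sum_sn_s\phi((1-2\zeta)f_s)>\log(2M/\delta).$$

Thus (12) is less than $\epsilon$ for $\alpha=\delta/M$. A union bound makes these counts valid, which proves the upper bound in (2).

### B.3 The equality case

By linear-program duality (the source paper's equation (24)), the set $\{q_x:q\in\mathcal Q,\ |q_s|\le\eta\text{ for }s\ne x\}$ equals $[-\eta\Lambda_x,\eta\Lambda_x]$. It equals $\mathbb R$ when $\Lambda_x=\infty$. Hence $\epsilon e_x\in\mathcal H$ exactly when $\omega\ge1/(1+\Lambda_x)$.

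The constant vector $w_s=1/\phi_\epsilon$ is always feasible. If $\omega\ge\omega_*$, the perturbations $\epsilon e_x$ force $w_x\ge1/\phi_\epsilon$ for every $x$. They also give (3): use (11) for the expectation, and use (10) with $A=W=0$ on $\{N_x=0\}$ for the probability.

If $\omega<\omega_*$, choose $x$ with $\pm\epsilon e_x\notin\mathcal H$. By compactness, $\mu=\min_{f\in\mathcal H}\sum_{s\ne x}\phi(f_s)/\phi_\epsilon$ is positive. Set

$$w_x=\max\{0,1-\mu\}/\phi_\epsilon,\qquad w_s=1/\phi_\epsilon\quad(s\ne x).\tag{13}$$

If $|f_s|=\epsilon$ for some $s\ne x$, that coordinate alone meets the constraint in (1). Otherwise $|f_x|=\epsilon$, and the sum is at least $\max\{0,1-\mu\}+\mu\ge1$. So (13) is feasible and $\Psi<M/\phi_\epsilon$. □

## C LOWER BOUNDS FOR GROWING CATALOGUES

### C.1 A multiplicity lemma

Fix $0<l<y<u<1$ with $u-l=2\epsilon$. Let $\Pi$ be the product prior whose coordinates equal $l$, $u$, and $y$ with probabilities $\pi_l$, $\pi_u$, and $1-\pi_l-\pi_u$. Call $v\in\{l,y,u\}^M$ *stable* if it lies in $\mathcal V_\eta$ and stays there whenever one coordinate equal to $y$ is changed to $l$ or $u$.

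**Lemma 10.** *Suppose $\Pi(\text{stable})\to1$. For $\theta\in\{l,u\}$, suppose $\pi_\theta\to0$ and $m_\theta:=\log(M\pi_\theta/\delta)\to\infty$. Fix $\xi\in(0,1)$ and put $\nu=(1-\xi)\min_\theta m_\theta/\mathrm{kl}(y,\theta)$. Then every valid procedure has a stable $v$ with*

$$\mathbb E_v\#\{x:N_x>\nu\}\ge(1-2\delta-o(1))M.$$

*Proof.* Call $x$ *wrong for $v$* if $|\widehat V_x-v_x|\ge\epsilon$. Give each team an infinite stream of observations. Let $R_{x,\theta}(t)$ be the log-likelihood ratio of mean $y$ to mean $\theta$ on the first $t$ observations of $x$.

For stable $v$ with $v_x=y$, let $E_{v,x,\theta}$ be the event that no team is wrong for $v$, that $|\widehat V_x-\theta|\ge\epsilon$, and that $R_{x,\theta}(N_x)\le(1-\xi/2)m_\theta$. Let $v'$ be $v$ with coordinate $x$ changed to $\theta$. On this event, $x$ is the only team wrong for $v'$. Changing measure and using $\Pi(v)\le\Pi(v')/\pi_\theta$ gives

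$$\Pi(v)\mathbb P_v(E_{v,x,\theta})\le\frac{e^{(1-\xi/2)m_\theta}}{\pi_\theta}\,\Pi(v')\,\mathbb P_{v'}(x\text{ is the only team wrong for }v').$$

For fixed $\theta$, the map $(v,x)\mapsto(v',x)$ is injective. For fixed $v'$, the events on the right are disjoint in $x$. Their total probability is at most $2\delta$ by Lemma 9. Therefore

$$\sum_{v,x}\Pi(v)\mathbb P_v(E_{v,x,\theta})\le2Me^{-\xi m_\theta/2}=o(M).\tag{14}$$

When $v_x=y$, the walk $R_{x,\theta}$ has drift $\mathrm{kl}(y,\theta)$ and bounded increments. Kolmogorov's inequality gives

$$\mathbb P_v\Big\{\max_{t\le\nu}R_{x,\theta}(t)>(1-\xi/2)m_\theta\Big\}=O(\nu/m_\theta^2)=o(1).\tag{15}$$

Every estimate is at distance at least $\epsilon$ from $l$ or from $u$. So if $v$ is stable, $v_x=y$, and $N_x\le\nu$, then some team is wrong for $v$, or an event in (14) or (15) occurs. Some team is wrong with probability at most $2\delta$. Averaging over $\Pi$ and over $x$ proves the claim. □

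### C.2 Proof of Theorem 3

Take $y=\frac12$, $l=\frac12-\epsilon$, $u=\frac12+\epsilon$, and $\pi_l=\pi_u=1/b$. Since $\eta\ge\epsilon$, every vector is stable. Here $m_\theta=b-\log b$ and $\mathrm{kl}(y,\theta)=\phi_\epsilon$. Apply Lemma 10 and let $\xi\downarrow0$. □

### C.3 Proof of Theorem 5

Put $a_h=\log(h/\delta)$. The upper bound follows from Theorem 4, because $d\le h+1$ and $G_\eta$ is monotone and positively homogeneous.

For the lower bound, fix $\xi\in(0,1)$ and pass to a subsequence on which $a_h/b$ converges. Let $\pi_*=h/(M\log^2M)$. Then $\pi_*\to0$ and $\log(M\pi_*/\delta)\sim a_h$. We use one prior for each term of (4), with a baseline $\mu$ and an exceptional set $S$.

- For the first term, take $y=\frac12$, $l=y-\epsilon$, $u=y+\epsilon$, and $\pi_l=\pi_u=\pi_*$. Put $\mu=y$ and $S=\{x:v_x\ne y\}$.
- For the second term, take fixed $0<l<y<l+2\eta$ with $u=l+2\epsilon<1$, and take $\pi_l=1/b$, $\pi_u=\pi_*$. Put $\mu=(l+y)/2$ and $S=\{x:v_x=u\}$.

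One such choice eventually satisfies $\min_\theta m_\theta/\mathrm{kl}(y,\theta)\ge(1-\xi)G_\eta(a_h,b)$. If $\lim a_h/b>0$, choose a near-maximizer of (4) at the limiting ratio. If the limit is zero, the second term of (4) divided by $a_h$ tends to the finite value $\sup1/\mathrm{kl}(y,u)$, and we use a near-maximizer of that. Continuity in $y$ permits the strict inequalities.

It remains to check stability. Fix $\zeta>0$ so that all nonexceptional values are within $\eta-2\zeta$ of $\mu$. Write $z^x$ for the configuration of team $x$, and define $q\in\mathcal Q$ and a cross term $e$ by

$$q_x=\mu+\sum_{s\in S}(v_s-\mu)\frac{\langle z^s,z^x\rangle}h,\qquad e(x)=\sum_{s\in S\setminus\{x\}}(v_s-\mu)\frac{\langle z^s,z^x\rangle}h.$$

Then $q_x=v_x+e(x)$ on $S$, and $q_x=\mu+e(x)$ elsewhere. So $\|e\|_\infty\le2\zeta$ implies $v\in\mathcal V_\eta$.

Draw $v\sim\Pi$ independently of the catalogue. By Markov's inequality, $|S|\le h/\log^{3/2}M$ with probability $1-o(1)$. Given such a $v$ and $z^x$, the variable $e(x)$ is a weighted sum of independent signs whose squared weights total at most $|S|/h$. Hoeffding's inequality gives

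$$\mathbb P(\|e\|_\infty>\zeta)\le o(1)+2Me^{-\zeta^2\log^{3/2}M/2}=o(1),$$

$$\mathbb P\Big(\max_{s\ne x}|\langle z^s,z^x\rangle|>\zeta h\Big)\le M^2e^{-\zeta^2h/2}=o(1).$$

Outside these events the teams are distinct. Changing one coordinate equal to $y$ then adds at most one term, of size at most $\zeta$, to each $e(x)$. Hence $v$ is stable. By Markov's inequality, $\Pi(\text{stable})\to1$ in probability over the catalogue. Apply Lemma 10 and let $\xi\downarrow0$. □

### C.4 Proof of Proposition 6

Fix $\xi\in(0,\frac12)$, and suppose the counts $n_x$ total at most $(1-2\xi)M\log M/(4\phi_\epsilon)$. The set $T=\{x:n_x\phi_\epsilon\le(1-\xi)\log M/4\}$ has at least $\xi M$ elements. Under $\mathbb P_0$, with probability at least $1/2$, at least half of $T$ has $\widehat V_x\le\frac12$. If this fails, the statement holds with the inequality reversed, and we reflect the argument.

Raise each mean in $T$ from $\frac12$ to $\frac12+\epsilon$ independently with probability $\pi=M^{-3/4}$. All resulting vectors lie in $\mathcal V_\eta$, because $\eta\ge\epsilon/2$. Let $L_x$ be the likelihood ratio of raised to unraised at $x$. Since $\mathbb E_0L_x^2=(1+4\epsilon^2)^{n_x}\le e^{2n_x\phi_\epsilon}$, the chi-square divergence of the mixture from $\mathbb P_0$ is at most

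$$(1+\pi^2M^{(1-\xi)/2})^M-1=o(1).$$

Under $\mathbb P_0$, $\log L_x$ has mean $-n_x\phi_\epsilon$ and variance $O(\log M)$. With probability $1-o(1)$, all but $o(M)$ teams in $T$ therefore have $L_x\ge M^{-1/4+\xi/8}$.

It follows that, under the mixture and with probability at least $\frac12-o(1)$, at least $\xi M/3$ teams have $\widehat V_x\le\frac12$ and posterior odds at least $M^{-1+\xi/8}$ of being raised. The posterior is a product law, so one of them is raised with conditional probability $1-o(1)$. This contradicts Lemma 9 for $\delta\le1/4$. □

## D ANALYSIS OF SCREENED EVALUATION

Sections D.1 and D.2 prove Proposition 8. Write $V=q+r$ with $q\in\mathcal Q$ and $\|r\|_\infty\le\eta$. Since $\|q\|_\infty\le3/2$, its coefficient vector satisfies $\|\beta^*\|_2^2\le9d/4$.

### D.1 Screening

**Number of alarms.** At an alarm, let $s=\operatorname{sign}(Z_J-p_x)$. Then

$$s(p_x-q_x)=-|Z_J-p_x|+s(Z_J-q_x)\le-2\gamma+|Z_J-V_x|.$$

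The update changes $\|\beta-\beta^*\|_2^2$ by at most

$$2\gamma s(p_x-q_x)+\gamma^2\le-\gamma^2+2\gamma\,\mathbf 1\{|Z_J-V_x|>\gamma\}.$$

For each team, the indicated event has probability at most $2e^{-2t_J\gamma^2}\le1/M$. The squared distance stays nonnegative, so

$$\mathbb E\,\#\text{alarms}\le(9d/4+2\gamma)/\gamma^2\le3d/\gamma^2.$$

**Number of bad predictions.** Call $x$ *bad* if $|V_x-p_x|>\eta+4\gamma$, and *good* otherwise. This status is determined before $x$ is sampled. A bad team raises an alarm whenever $|Z_j-V_x|\le\gamma$ at every stage. That has conditional probability at least $1-\sum_{j\ge1}2e^{-2\cdot8^j}\ge1/2$. Hence

$$\mathbb E\,\#\text{bad}\le2\,\mathbb E\,\#\text{alarms}\le K.\tag{16}$$

**Cost.** Leaving at stage $j\ge2$ requires $|Z_{j-1}-Z_j|>2^{-j}\gamma$. One of these averages must then differ from $V_x$ by more than $2^{-j-1}\gamma$. By Hoeffding's inequality, this has probability at most $4\exp(-2^{j-4})$, whatever $V_x$ and $p_x$ are. Such a visit costs at most $2t_j$.

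The series $\sum_j8^j\exp(-2^{j-4})$ converges, so visits without an alarm cost $O(M)$ in expectation. Each alarm costs at most $2t_J=O(b)$. Screening therefore uses $O(M+db)$ observations in expectation.

### D.2 Confirmation

**Width.** A fallback interval has length at most $2\epsilon$ by (8). Otherwise write (7) as $I'\cup I''$ and put $y=\overline Y_t\in B_x$. Both sets are intervals containing $y$.

Suppose their union contains points $l$ and $u=l+2\epsilon$. They cannot both lie in $I'$, since (8) would give $n\phi_\epsilon\le a'$. After the reflection $v\mapsto1-v$ if needed, assume $l\in I''\setminus I'$. The band $B_x$ has length at most $2\eta'<2\epsilon$, so $u\notin B_x$ and thus $u\in I'$.

Both $l$ and $y$ lie in $B_x$, so $y\le l+2\eta'<u$. Also $y>l$, since otherwise $l\in[y,u]\subseteq I'$. The divergences $\mathrm{kl}(y,l)$ and $\mathrm{kl}(y,u)$ are finite, which forces $l>0$ and $u<1$. The pair $(l,y)$ is therefore admissible in (4) for $\eta'$, and

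$$n\le\min\Big\{\frac{a'}{\mathrm{kl}(y,u)},\frac{b'}{\mathrm{kl}(y,l)}\Big\}\le G_{\eta'}(a',b').$$

This contradicts the definition of $n$. Every interval thus has length at most $2\epsilon$.

**Coverage.** Condition on the screening data. A good team has $V_x\in B_x$. By (9), the probability that it reports (7) and misses $V_x$ is at most $2e^{-b'}$. For a bad team this probability is at most $2e^{-a'}$. For any team, the probability of falling back and missing is at most $2e^{-n_+\phi_\epsilon}\le2e^{-b'}$. By (16), the total failure probability is at most

$$4Me^{-b'}+2Ke^{-a'}=\delta.$$

**Cost.** For a good team, $\overline Y_t\notin B_x$ implies $|\overline Y_t-V_x|>\gamma$. Its expected count beyond $n$ is at most $\sum_{t\ge1}2e^{-2t\gamma^2}\le\gamma^{-2}$. Bad teams add at most $K\lceil b'/\phi_\epsilon\rceil=O(db)$ in expectation. □

### D.3 Proof of Theorem 4

The lower bound in (6) is immediate. The first upper bound follows from (8) and $\min(a/A,b/B)\le(a+b)/(A+B)$. The second follows from Pinsker's inequality, since $l+2\epsilon-y\ge2(\epsilon-\eta)$.

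Note that $db=da+d\log(M/d)\le da+M$. With $\gamma=(\epsilon-\eta)/10$, Pinsker's inequality gives $n=O(a)$. Proposition 8 then gives $N^*=O(Ma)$.

For (5), pass to a subsequence on which $M/d$ is bounded or tends to infinity. In the first case $b\sim a$, and direct evaluation suffices because $G_\eta\ge a/\phi_\epsilon$. In the second case $M+db=o(Ma)$. For fixed $\gamma$ we have $a'\sim a$ and $b'\sim b$, so

$$N^*\le(1+o(1))MG_{\eta+5\gamma}(a,b).$$

It remains to show that $G_{\eta+5\gamma}/G_\eta\to1$ as $\gamma\downarrow0$, uniformly in $a$ and $b$. Put $g=\epsilon-\eta$ and assume $10\gamma\le g$. For $(l,y)$ admissible at $\eta+5\gamma$, let $u=l+2\epsilon$ and $y'=\min\{y,l+2\eta\}$. Then $(l,y')$ is admissible at $\eta$, and

$$\mathrm{kl}(y',l)\le\mathrm{kl}(y,l),\qquad 0\le y-y'\le10\gamma,\qquad u-y\ge g.$$

With $H$ the binary entropy,

$$\mathrm{kl}(y',u)-\mathrm{kl}(y,u)\le|H(y)-H(y')|+10\gamma\log\frac1{1-u},$$

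$$\mathrm{kl}(y,u)\ge\max\Big\{2g^2,\ g\log\frac1{1-u}-\log2\Big\}.$$

The second line gives $1+\log\frac1{1-u}=O(\mathrm{kl}(y,u))$. Since $H$ is uniformly continuous, the first line gives $\mathrm{kl}(y',u)\le(1+o(1))\mathrm{kl}(y,u)$ as $\gamma\downarrow0$, uniformly in $(l,y)$. Substituting $(l,y')$ in (4) completes the proof. □

## E PROOF OF THEOREM 1

Direct evaluation is valid, so $C^*\le C_{\rm dir}$. Under the price conditions, every team's direct cost is $\Theta(b)$.

**Part (a).** If $\omega\ge\omega_*$, then (3) gives

$$C^*\ge(1-2\delta)\sum_x\kappa_x+\frac{\lambda_-}{\phi_\epsilon}\sum_xc_x=(1-o(1))C_{\rm dir}.$$

If $\omega<\omega_*$, use the weights (13) in Appendix B.2. One team's count falls by a fixed fraction, and every other count rises by at most one. This saves $\Omega(b)$ out of $C_{\rm dir}=O(b)$.

**Part (b).** Let $\omega\ge1$ and fix $\xi\in(0,1)$. For every valid procedure, Appendix C.2 gives an instance on which only $o(M)$ teams, in expectation, receive at most $(1-\xi)(b-\log b)/\phi_\epsilon$ observations. Every other team is opened and costs at least $1-\xi-o(1)$ times its direct cost. Letting $\xi\downarrow0$ gives $C^*/C_{\rm dir}\to1$.

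Now let $\omega<1$. The hypothesis gives $\log(M/d)=b-a=\Omega(b)$, so $d=o(M)$. By Proposition 8 and (6), Algorithm 1 uses at most $(1+o(1))(a+b)/(2\phi_\epsilon)$ observations per team, plus $o(Mb)$ further observations in expectation. It opens the same teams as direct evaluation. It therefore saves $\Omega(Mb)$ out of $C_{\rm dir}=O(Mb)$. □
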